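\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Termination of One-Sided McCarthy Recursions is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the recursions that can be written with the means of
McCarthy's 91 function: one deterministic function of one integer argument,
comparison of the argument with constants, addition of constants, and calls
nested to any depth. Such a program is one-sided if it makes no recursive call
for all large enough arguments, or none for all small enough arguments.
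We prove that it is decidable whether a one-sided program terminates on all
integers. The proof rests on a conservation law for the values returned by
nested calls. It shows that a terminating one-sided program computes a function
definable in Presburger arithmetic, and has a definable termination function.
Two undecidability results mark the limits of the theorem. Termination on all
integers is $\Pi^0_1$-complete when recursion is allowed on both sides. It is
also $\Pi^0_1$-complete to decide whether Hofstadter's recurrence
$Q(n)=Q(n-Q(n-1))+Q(n-Q(n-2))$ extends a given finite list of positive
integers to an infinite sequence.
\end{abstract}

\section{Introduction}

In a nested recursion the argument of one call is the answer of another, so a
termination proof has to know something about the answers. The standard
example is McCarthy's 91 function \cite{MM},
\[
f(x)=\textbf{if } x>100 \textbf{ then } x-10 \textbf{ else } f(f(x+11)).
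\]
Dershowitz, Lindenstrauss, Sagiv and Serebrenik \cite{DLSS} showed how its
termination can be proved automatically. They cut the integers into finitely
many pieces, describe the answers in terms of these pieces, and guess a simple
termination function for each case. When this fails they refine the pieces and
try again. Their test is a sufficient condition, and it is natural to ask
whether a method of this kind can be complete, at least for programs that use
no more than the 91 function uses.

One family of such programs was settled by Knuth \cite{Knuth}. For positive
$b,d$ the recursion that returns $x-b$ above a threshold, and the $k$-fold
iterate $f^k(x+d)$ otherwise, is total exactly when $(k-1)b<d$. That family has
a single base case and performs no arithmetic on the answers. In the other
direction, Celaya and Ruskey \cite{CR} designed a nested recurrence, with sums
and multiples of answers, for which it is undecidable whether given initial
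values lead to a calculable sequence. Between the two lie the recursions
\[
f(x)=f(\cdots f(f(x+d_0)+d_1)\cdots+d_{k-1})+c
\]
with an arbitrary finite set of special cases. Their answers may be unbounded,
and a call may move away from the base case. We know of no earlier decision
procedure for them.

We prove that termination on all integers is decidable for these programs,
provided that one end of the integer line is free of recursion
(Theorem~\ref{thm:decide}). The reason is a structure theorem
(Theorem~\ref{thm:structure}). If such a program terminates, the integers split
into finitely many points and arithmetic progressions, on each of which both
the answer and a termination function are linear. So the approach of
\cite{DLSS} becomes complete for this class once the pieces may be arithmetic
progressions and the answers are described by linear equations.

The proof follows the values that are returned, and not the calls. A large
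value is produced from $k$ earlier ones, and each earlier value can serve only
once in each of the $k$ positions. Hence the number of values still waiting to
be used stays bounded. This turns the computation of all answers into a process
with finitely many states.

Then we show that two nearby problems are undecidable. One is termination with
recursion at both ends of the line (Theorem~\ref{thm:two}). The other concerns
Hofstadter's recurrence \cite{Hofstadter}, with the initial values as input
(Theorem~\ref{thm:Q}). Thus the phenomenon found in \cite{CR} already occurs in
this classical recurrence. Finally we extend the decision procedure, over the
natural numbers, to arbitrary Presburger operations between the nested calls.

\section{Preliminaries}

\begin{definition}[McCarthy Program]
A \emph{chain} is an expression
\[
f(\cdots f(f(x+d_0)+d_1)\cdots+d_{k-1})+c
\]
with $k\ge0$ occurrences of $f$ and integer constants; for $k=0$ it is $x+c$.
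A \emph{McCarthy program} is a partition of $\Z$ into finitely many intervals,
at least two, with an integer or a chain that defines $f(x)$ on each of them.
An interval is \emph{recursive} if its expression contains $f$. The two
unbounded intervals are the \emph{ends}. The program is \emph{one-sided} if at
most one end is recursive.
\end{definition}

Intervals may be single points, so a program can contain any finite table.
Calls are evaluated innermost first, and the program \emph{terminates} if the
evaluation of $f(n)$ is finite for every $n\in\Z$. In Prolog each interval
becomes a clause such as
\begin{verbatim}
p(X,Y) :- l =< X, X =< u, X0 is X+d0, p(X0,Y0),
          X1 is Y0+d1, p(X1,Y1), Y is Y1+c.
\end{verbatim}
and termination means that the LD-tree of \texttt{p($n$,Y)} is finite for every
integer $n$. A recursive call makes $k$ \emph{direct} calls. Its
\emph{offspring} are all the calls made during its evaluation. The
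\emph{height} of a terminating call is $0$ if it makes no calls, and otherwise
one more than the largest height of its direct calls.

\emph{Definable} will mean first-order definable in $(\Z,+,<)$. The theory of
this structure, Presburger arithmetic, is decidable. A function of one integer
variable is definable exactly when its domain is a finite union of points and
half-infinite arithmetic progressions on each of which it is linear, with
rational coefficients (cf.\ \cite{GS}).

\begin{definition}[Certificate]
A \emph{certificate} for a program is a pair of definable functions
$\varphi:\Z\to\Z$ and $\mu:\Z\to\N$ with the following property. For every $n$,
evaluating the expression for $f(n)$ with $\varphi$ in place of $f$ gives
$\varphi(n)$, and every argument $m$ to which $\varphi$ is applied in doing so
satisfies $\mu(m)<\mu(n)$.
\end{definition}

Induction on $\mu$ shows that a program with a certificate terminates and
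computes $\varphi$. This is the usual way of combining a termination function
with information about answers (cf.\ \cite{Floyd,Giesl}). That two given
formulas define a certificate is a sentence of Presburger arithmetic, so it can
be checked.

\begin{example}
The 91 function has the certificate $\varphi(n)=\max(91,n-10)$,
$\mu(n)=\max(0,101-n)$. Now consider
\[
f(x)=x\quad(x\le0),\qquad f(1)=100,\qquad f(x)=f(f(x-2))+2\quad(x\ge2).
\]
A certificate is given by $\varphi(n)=n+99$ for odd positive $n$,
$\varphi(n)=n$ for all other $n$, and $\mu=\max(0,\varphi)$. An odd $n\ge3$
calls both $n-2$ and $n+97$, so no termination function is linear on a right
half-line. Intervals alone are therefore not enough. If $100$ is replaced by
$101$, the call $f(3)$ diverges.
\end{example}

\section{Single queries}

For a given argument a simple loop check is complete.

\begin{theorem}\label{thm:single}
Given a McCarthy program and an integer $n$, it is decidable whether the
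evaluation of $f(n)$ terminates.
\end{theorem}

\begin{proof}
If the right end is recursive, write its innermost argument as $x-a$. When
$a\le0$, every call in this end begins with another call in this end, and so
diverges. When $a>0$, suppose that a call $f(m)$ in this end has an offspring
$f(m')$ with $m'\ge m$ and $m'\equiv m\pmod a$. Innermost calls lead from $m'$
back to $m$, so $f(m)$ diverges. The left end gives two symmetric signs of
divergence. A last sign is a call that has an offspring with the same argument.

Evaluate $f(n)$ until it returns or one of these signs appears. An infinite
evaluation contains an infinite sequence of calls, each an offspring of the one
before (cf.\ \cite[Section~2]{DLSS}). Infinitely many of them lie in one
interval. If that interval is bounded, an argument repeats. If it is, say, the
right end and $a>0$, infinitely many of the arguments are congruent modulo $a$,
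and they cannot decrease forever. So some sign appears.
\end{proof}

Non-termination of a program can thus be detected by trying all arguments.
It remains to show that a terminating one-sided program has a certificate.

\section{The conservation lemma}\label{sec:cons}

In this section and in Subsection~\ref{sec:states} we fix a terminating
one-sided program with a recursive end. Replacing $f(n)$ by $-f(-n)$ if
necessary, we assume that this end is $[N,\infty)$. Write $d_0=-a$ in its
chain; termination forces $a\ge1$. Put
\[
F_i(x)=f(x+d_i)\quad(1\le i<k),\qquad
g(x)=F_{k-1}(\cdots F_1(x)\cdots)+c .
\]
These functions are total, and
\begin{equation}\label{eq:orbit}
f(n)=g(f(n-a))\qquad(n\ge N).
\end{equation}
The left end is not recursive. So on some left half-line each of $f$, $F_i$ and
$g$ is a translation or a constant, and consequently
\begin{equation}\label{eq:large}
\text{each of $f$, $F_i$, $g$ is bounded above on every left half-line.}
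\end{equation}
In other words, a large result requires a large argument.

\begin{lemma}\label{lem:orbits}
An orbit $x,g(x),g(g(x)),\dots$ that does not tend to $+\infty$ is eventually
periodic or eventually a decreasing arithmetic progression.
\end{lemma}

\begin{proof}
Suppose that it is not eventually periodic. Then it has no repetitions. It
visits each finite set finitely often, and hence each left half-line infinitely
often. Let $g$ be a translation or a constant on $(-\infty,K]$. As there are no
repetitions, $g(x)=x+b$ there, with $b\ne0$. If $b>0$, each visit to this
half-line would be followed by a visit to the finite set $(K,K+b]$. So $b<0$,
and the orbit never leaves the half-line after entering it.
\end{proof}

By \eqref{eq:orbit}, the values $f(n)$, as $n\ge N-a$ runs through a residue
class modulo $a$, form an orbit of $g$. Call the class \emph{rising} if this
orbit tends to $+\infty$. The other orbits are bounded above, by
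Lemma~\ref{lem:orbits}. Until Theorem~\ref{thm:structure} we assume that some
class is rising.

Two orbits that meet coincide from the meeting point on. From each family of
rising orbits that meet we keep one. This gives finitely many disjoint
injective sequences $\tau_j:\N\to\Z$ with $\tau_j(t+1)=g(\tau_j(t))$, which we
call the \emph{tracks}. Let $Y$ be the set of their points. It is bounded
below, it contains every sufficiently large value of $f$, and $g$ is injective
on it.

\begin{lemma}\label{lem:sources}
There is an $H$ such that every $v\in Y$ with $v>H$ has \emph{sources}
$z_0(v),\dots,z_{k-1}(v)\in Y$ with the following properties.
\begin{enumerate}
\item $z_0(v)$ is the point just before $v$ on its track,
$z_i(v)=F_i(z_{i-1}(v))$ for $1\le i<k$, and $z_{k-1}(v)=v-c$.
\item Every call that returns $v$ has its argument in $[N,\infty)$, and its
direct calls return $z_0(v),\dots,z_{k-1}(v)$.
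\end{enumerate}
\end{lemma}

\begin{proof}
A large $v$ is not the first point of its track. Define the $z_i(v)$ as in the
first item; then $z_{k-1}(v)+c=g(z_0(v))=v$. By \eqref{eq:large} all the
$z_i(v)$ are large when $v$ is. They are values of $f$, so they lie in $Y$.
If $f(n)=v$, then $n\ge N$ by \eqref{eq:large}, and $f(n-a)$ is a large value
of $f$ that $g$ maps to $v$. It lies in $Y$, where $g$ is injective, so it
equals $z_0(v)$. The remaining direct calls then return the remaining sources.
\end{proof}

Call the points of $Y$ above $H$ \emph{regular}. By the second item, the least
height of a call returning a regular $v$ exceeds the least height of a call
returning any given source of $v$. So there is no infinite descent from points
to their sources. In particular $c>0$, because $v-c$ is a source of $v$.

If a residue class modulo $c$ contains infinitely many points of $Y$, then
subtracting $c$ repeatedly shows that all its members above $H$ are in $Y$.
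These members form a \emph{ray}. We increase $H$ so that every regular point
lies on a ray. Every regular point now lies on one track and on one ray. Let
$e$ be the number of points of $Y$ that are not regular.

\begin{definition}[Time]
Put $\theta(v)=0$ if $v\in Y$ is not regular, and
$\theta(v)=1+\max_i\theta(z_i(v))$ if it is. Let
$D_s=\{v\in Y:\theta(v)\le s\}$. For $0\le i<k$, a point of $D_s$ is
\emph{open for $i$} at time $s$ if it is not $z_i(v)$ for any regular
$v\in D_s$.
\end{definition}

Time increases strictly along each ray, so $D_s$ is finite.

\begin{lemma}[Conservation Lemma]\label{lem:cons}
For every $i$ and $s$, exactly $e$ points are open for $i$ at time $s$.
At most $e$ points of $Y$ are not of the form $z_i(v)$.
\end{lemma}

\begin{proof}
The point $v$ is recovered from $z_i(v)$ by applying $F_{i+1},\dots,F_{k-1}$
and adding $c$. So $z_i$ maps the $|D_s|-e$ regular points of $D_s$ injectively
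into $D_s$. This proves the first claim. A point outside the range of $z_i$ is
open for $i$ at all large times, which proves the second.
\end{proof}

\section{The abstraction to finitely many states}

\subsection{States}\label{sec:states}

Time increases strictly along each track, apart from an initial part. Hence,
for all large $s$, the set $D_s$ meets every ray and every track in a nonempty
initial segment. Let $x_\rho(s)$ be its last point on the ray $\rho$, and
$\tau_j(t_j(s))$ its last point on track $j$. Both $x_\rho(s)$ and $t_j(s)$
tend to infinity. Different rays may advance at different speeds, but the next
lemma ties each ray to the tracks that are consulted from it.

A \emph{link} is a triple $(i,\rho,r)$, where $1\le i<k$, $\rho$ is a ray, and
$r$ is a residue modulo $a$ that occurs on $\rho$. The \emph{points} of the
link are the $x\in\rho$ with $x\equiv r\pmod a$. They form an infinite
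arithmetic progression.

\begin{lemma}\label{lem:link}
For every link $(i,\rho,r)$ there are a track $j$ and an integer $\beta$ such
that
\begin{equation}\label{eq:link}
F_i(x)=\tau_j\bigl((x+\beta)/a\bigr)
\end{equation}
for all large points $x$ of the link. The \emph{offset}
$\Delta(s)=x_\rho(s)+\beta-a\,t_j(s)$ of the link is bounded.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cons}, every large point $x$ of the link is $z_{i-1}(v)$ for
some $v$, and then $F_i(x)=z_i(v)\in Y$. For large $x\equiv r\pmod a$ the
values $f(x+d_i)$ follow an orbit of $g$, one step for each increase of $x$ by
$a$. This orbit meets $Y$, so from then on it follows a track. This gives
\eqref{eq:link}.

For such a point $x$ we have $x\in D_s$ exactly when $x\le x_\rho(s)$, and
$F_i(x)\in D_s$ exactly when $x\le a\,t_j(s)-\beta$. Suppose that just one of
the two holds. Then $v\notin D_s$. As $z_{i-1}$ and $z_i$ are injective, either
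$z_{i-1}(v)$ is open for $i-1$ or $z_i(v)$ is open for $i$. By
Lemma~\ref{lem:cons} this happens for at most $2e$ points $v$. So for large $s$
at most $2e$ points of the link lie strictly between $x_\rho(s)$ and
$a\,t_j(s)-\beta$.
\end{proof}

Let $\Lambda\ge0$ bound the absolute values of all offsets. At time $s$, a
point $x\in D_s$ on the ray $\rho$ has \emph{ray lag} $x_\rho(s)-x$, and a
point $\tau_j(t)\in D_s$ has \emph{track lag} $t_j(s)-t$. Suppose that $x$ is a
large point of the link $(i,\rho,r)$ with ray lag $\ell$, and that $x'$ has
track lag $\ell'$. Then \eqref{eq:link} says that
\begin{equation}\label{eq:lag}
F_i(x)=x'\iff x'\text{ is on the track of the link, and }
\ell-a\ell'=\Delta(s).
\end{equation}

\begin{definition}[State]
A point is \emph{active} at time $s$ if it is open for some $i$. The
\emph{state} at time $s$ consists of the residues $x_\rho(s)\bmod a$, the
offsets of the links, and the following labelled graph, up to isomorphism.
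\begin{itemize}
\item The nodes are the active points. There is an arc labelled $i$ from $x$
to $x'$ when $F_i(x)=x'$.
\item A node is labelled with the set of $i$ for which it is open.
\item It is labelled with its ray and ray lag if that lag is at most $\Lambda$,
and with its track and track lag if that lag is at most $\Lambda$.
\end{itemize}
\end{definition}

There are at most $ke$ active points, so there are finitely many states.

\begin{lemma}\label{lem:step}
For all large $s$, the state at time $s$ determines the state at time $s+1$. It
also determines the pairs $(j,\rho)$ such that a point of
$D_{s+1}\setminus D_s$ lies on track $j$ and ray $\rho$.
\end{lemma}

\begin{proof}
Call the points of $D_{s+1}\setminus D_s$ \emph{new}. The last point $y$ of
$D_s$ on track $j$ is open for $0$, and it is recognized by its label. The only
possible new point on this track is the regular point $v=g(y)$. It is new
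exactly when all its sources are in $D_s$. In that case each $z_i(v)$ is open
for $i$. So $v$ is new exactly when the graph has a path from $y$ with labels
$1,\dots,k-1$. Such a path ends in $v-c$, which has ray lag $0$, and its label
names the ray of $v$. This proves the second claim.

Knowing which tracks and rays advance, we can update the residues and the
offsets. We can also update the recorded lags, because lags never decrease.
The $i$-th node of each path, counting from $0$, ceases to be open for $i$, and
nodes that are no longer open for any $i$ are deleted. Each new point is added,
with both lags $0$ and open for every $i$.

It remains to find the arcs $F_i(x)=x'$ in which $x$ or $x'$ is new. New points
are large when $s$ is large, so in both cases $x$ is large, by
\eqref{eq:large}. Thus \eqref{eq:lag} applies at time $s+1$. One of
$\ell,\ell'$ is $0$, so the other is at most $\Lambda$, and both are recorded.
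Conversely, let the ray lag of a node $x$ and the track lag of a node $x'$ be
recorded. Then $x$ is large, its residue modulo $a$ is known, and
\eqref{eq:lag} decides whether $F_i(x)=x'$.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{thm:structure}
A one-sided McCarthy program terminates if and only if it has a certificate.
In that case it computes a definable function, and the call $f(n)$ has height
$O(|n|+1)$.
\end{theorem}

\begin{proof}
A certificate implies termination, and $\mu$ bounds the height. Conversely, let
the program terminate. If neither end is recursive, $f$ and the height form a
certificate. Otherwise we use the notation of Section~\ref{sec:cons}, with
$Y=\emptyset$ if no class is rising.

Suppose first that $Y\ne\emptyset$. By Lemma~\ref{lem:step} the sequence of
states is eventually periodic. So for each pair $(j,\rho)$ the set of times $s$
at which a point appears on track $j$ and ray $\rho$ is eventually periodic.
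The increments of $t_j(s)$ and $x_\rho(s)$ are eventually periodic too, so
these functions are definable. The point that appears at such a time is
$\tau_j(t_j(s))=x_\rho(s)$, and its time is $s$. This accounts for all but
finitely many points of $Y$. Hence the $\tau_j$ and $\theta$ are definable.

On a rising class $f$ eventually follows a track, and on any other class it is
described by Lemma~\ref{lem:orbits}. So $f$ is definable, and we take
$\varphi=f$.

Call $n$ \emph{high} if $f(n)$ is a regular point. Call $n$ \emph{low} if
$n\ge N$ and its class is not rising. No $n$ is both, and only finitely many
arguments in recursive intervals are neither. For low $n$ the values $f(n-a)$
are bounded above. By \eqref{eq:large} there is therefore a common upper bound
$B$ on the arguments of the direct calls of low $n$, other than the first.
Start with the arguments in recursive intervals that are at most $B$ or are
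neither high nor low, and add the arguments of all their offspring. This gives
a finite set $E$. Let $K$ be positive and larger than all heights in $E$. Put
\[
\mu(n)=
\begin{cases}
\text{the height of }f(n)&\text{if $n\in E$ or $f(n)$ makes no call},\\
K+\theta(f(n))&\text{if $n\notin E$ is high},\\
K+n-N&\text{if $n\notin E$ is low}.
\end{cases}
\]
This function is definable. Arguments of the first kind call only arguments of
that kind. One of the second kind calls arguments whose values are the sources
of $f(n)$. These values are in $Y$, so the arguments are not low; they are of
the first kind, or of the second kind with smaller $\theta$. One of the third
kind calls $n-a$, which is of the first or third kind, and otherwise only
arguments of the first kind. In all cases $\mu$ decreases.
\end{proof}

\subsection{The algorithm}

The constants in the proof were chosen on the assumption that the program
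terminates. The algorithm does not have to compute them. It uses a fixed
enumeration of all pairs of Presburger formulas.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Input}\quad A one-sided McCarthy program\\[1mm]
\textbf{For} $h=0,1,2,\dots$ \textbf{do}:\\
\hspace*{5mm}(1) Apply Theorem~\ref{thm:single} to $f(h)$ and $f(-h)$;\\
\hspace*{5mm}(2) \textbf{If} one of them diverges \textbf{then return}
\textsf{NO} and that query;\\
\hspace*{5mm}(3) \textbf{If} the $h$-th pair defines a certificate
\textbf{then return} \textsf{YES} and that pair.
}}
\end{center}

Each round is finite and both answers are correct. A program that does not
terminate is caught in Step~2, and by Theorem~\ref{thm:structure} one that does
is caught in Step~3. This gives our main result.

\begin{theorem}\label{thm:decide}
It is decidable whether a one-sided McCarthy program terminates on all
integers. One can compute a diverging query if it does not, and Presburger
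definitions of its answers and of a termination function if it does.
\end{theorem}

\section{Two undecidable problems}

We use the fact that there is a two-counter machine whose halting problem, from
given counter values, is $\Sigma^0_1$-complete \cite{Minsky}.

\subsection{Recursion at both ends}

With two recursive ends, one end can supply a piecewise linear map and the
other can iterate it. Such iterations simulate counter machines, by the
prime-power encoding of Minsky \cite{Minsky} and Conway \cite{Conway}. The work
lies in obtaining several slopes from one chain.

\begin{theorem}\label{thm:two}
Termination of McCarthy programs on all integers is $\Pi^0_1$-complete when
both ends may be recursive. This holds already for a family of programs that
differ in a single table entry.
\end{theorem}

\begin{proof}
Membership in $\Pi^0_1$ follows from Theorem~\ref{thm:single}. For hardness,
fix the machine above, with states $0,\dots,m-1$. If at time $t$ it is in state
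$\sigma$ with counter values $n_1,n_2$, put
$y_t=\sigma+m\,2^{n_1}3^{n_2}5^{t+3}$. Until it halts, $y_{t+1}=G(y_t)$, where
for non-halting $\sigma$ and $w\in\N$
\[
G(\sigma+mw)=\sigma'+m\lambda w,\qquad
\lambda\in\{5,\ 10,\ 15,\ 5/2,\ 5/3\}.
\]
Here $\sigma'$ and $\lambda$ depend only on $\sigma$ and $w\bmod6$, and
$\lambda w$ is an integer. With $p=30m$ we have $G(y+p)=G(y)+\lambda p$.

\emph{Codes.} For each of the five slopes $\lambda=u/u'$, in lowest terms, take
two partner groups of \emph{columns}, of sizes $u$ and $u'$. Number all the
columns $0,\dots,47$, and put $c=144$ and $a=pc$. The \emph{codes}
$\code{j,y}=cy+3j$, for a column $j$ and $y\in\N$, are the non-negative
multiples of $3$. Let $j$ be the $i$-th column, counting from $0$, of a group
of size $q$ whose partner has size $q'$. Give $v=\code{j,y}$ the \emph{weight}
$qy+i$, and let $\iota(v)$ be the unique code of the same weight in the partner
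group. The \emph{stride} of $j$ is the positive integer $pq'/q$, and we put
$v^+=\code{j,y+pq'/q}$. Then $\iota$ is an involution. Since $q'$ divides $p$,
\[
\iota(v+a)=\iota(v)^+ .
\]
For each slope $\lambda$ choose a column $j_\lambda$ of stride $\lambda p$.
For a negative multiple $v$ of $2c$ put $v^+=v-2c$.

\emph{The intended answers.} For each code $v=\code{j,y}$ let
\begin{align*}
\varphi(v)&=
\begin{cases}
\code{j_\lambda,G(y)}&\text{if $y$ is non-halting and $G$ has slope $\lambda$ there},\\
-2c(\lfloor y/p\rfloor+1)&\text{if $y\bmod m$ is the halting state},
\end{cases}\\
\varphi(v+1)&=\iota(v),\\
\varphi(v+c-1)&=\iota(v)^+-c .
\end{align*}
This covers every $n\ge c$. Put $\varphi(n)=0$ for the remaining $n\ge0$, and
$\varphi(n)=n-2c$ for negative $n$ not divisible by $2c$. The definitions give
\begin{equation}\label{eq:engine}
\varphi(n+a)=\varphi(n)^+,\qquad
\varphi\bigl(\varphi(v+1)+c-1\bigr)+c=v^+ .
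\end{equation}
The first equation holds for $n\ge c$. The second holds when $v$ is a code or a
negative multiple of $2c$.

\emph{The program.} Let
\[
f(x)=
\begin{cases}
f(f(x+2c)+2c)-2c& x<-2c,\\
\code{0,y_0}-2c& x=-2c,\\
\varphi(x)& -2c<x<a+c,\\
f(f(f(x-a)+1)+c-1)+c& x\ge a+c .
\end{cases}
\]
Only the entry at $-2c$ depends on the input of the machine. If $n<-2c$ is not
divisible by $2c$, then by induction both direct calls have argument $n+2c$,
and $f(n)=n-2c$. Next, $f(n)$ terminates with value $\varphi(n)$ for all
$n\ge0$. To see this, let $n\ge a+c$ and $v=\varphi(n-a)$, and use
\eqref{eq:engine}. If $v$ is a code, the intended answers of the three direct
calls are $v$, $\iota(v)$ and $v^+-c$. These are codes of smaller weight than
$\varphi(n)=v^+$, so induction on the weight applies. If $v$ is negative, the
last two calls have negative arguments not divisible by $2c$, and induction on
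$n$ applies.

Only the negative multiples of $2c$ remain. Write $v_t=f(-2c(t+1))+2c$ when
this is defined. The call $f(-2c(t+2))$ first calls $f(-2c(t+1))$ and then
$f(v_t)$, and $v_{t+1}=f(v_t)$. So $v_t$ has the form $\code{j,y_t}$ as long as
the machine runs. If it never halts, the program terminates. If it halts at
time $t$, then
\[
v_{t+1}=-2c(\lfloor y_t/p\rfloor+1)\le-2c(t+3),
\]
because $y_t/p\ge5^{t+3}/30\ge t+2$. The call $f(-2c(t+3))$ calls $f(v_{t+1})$,
from which innermost calls lead back to $f(-2c(t+3))$. So the program does not
terminate.
\end{proof}

\subsection{Hofstadter's recurrence}

A chain never adds two answers, and it uses its argument only once. Hofstadter's
recurrence does both. Let positive integers $Q(1),\dots,Q(N)$ be given, with
$N\ge2$, and for all other $n$ let
\begin{equation}\label{eq:Q}
Q(n)=Q(n-Q(n-1))+Q(n-Q(n-2)).
\end{equation}
A call with $n\le0$ diverges. So the program terminates for all $n\ge1$ exactly
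when the sequence can be continued forever without referring to an index
$\le0$. In that case the argument itself is a termination function, and the
whole difficulty lies in the answers.

Golomb \cite{Golomb} found a solution of \eqref{eq:Q} in which constant terms
are interleaved with terms close to $n$; for further interleaved solutions see
Fox \cite{Fox}. We use terms of these two sorts. The first sort copies recent
terms, and the second looks up entries near the start of the sequence.

\begin{theorem}\label{thm:Q}
It is $\Pi^0_1$-complete to decide whether \eqref{eq:Q} extends a given finite
list of positive integers to an infinite sequence.
\end{theorem}

\begin{proof}
The terms can be computed one by one, so the problem is in $\Pi^0_1$.

\emph{The machine.} Take a two-counter machine started with empty counters. By
inserting idle steps we make it work on its two counters alternately. Its
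states are $1,\dots,m$, and its run is given by $x_{-1}=x_0=0$ and
\[
x_t=x_{t-2}+\delta(\sigma_t),\qquad
\sigma_{t+1}=\mathit{next}(\sigma_t,z_t)\qquad(t\ge1).
\]
Here $\delta(\sigma)\in\{-1,0,1\}$, and $z_t$ is $1$ if $x_t=0$ and $0$
otherwise. The machine tests before it decrements, so $0\le x_t\le t$. By
storing recent increments in the state we get a function $\delta^-$ with values
in $\{-1,0,1\}$ and $\delta^-(\sigma_t)=\delta(\sigma_{t-2})$ for $t\ge3$. We
may assume that $\sigma_1$ and $\sigma_2$ are not the halting state.

\emph{Addresses.} The \emph{address} of position $n$ is $\alpha=n+1-Q(n)$. We
say that $n$ \emph{reads} the pair
$(u(n),v(n))=(Q(\alpha),Q(\alpha+1))$. Then \eqref{eq:Q} becomes
\[
Q(n)=u(n-1)+v(n-2).
\]
Thus a position with value $r$ hands to each of the next two positions the term
that stands $r$ places before that position. Also, if $Q(n)=Q(n-r)+s$ and
position $n-r$ has address $\alpha'$, then $n$ has address $\alpha'+r-s$.

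\emph{Frames.} Put $b_\sigma=30\sigma+10$ and $\kappa=30m+20$. For $t\ge1$,
\emph{frame $t$} consists of the positions $\kappa+16t+i$, called its cells
$i=1,\dots,16$. The table specifies each cell by its value or by its address.
In it, $b=b_{\sigma_t}$, $b'=b_{\sigma_{t+1}}$, $\delta=\delta(\sigma_t)$,
$\delta^-=\delta^-(\sigma_t)$ and $z=z_t$.

{\footnotesize
\[
\begin{array}{r|c|c|l|l}
\text{cell}&\text{value}&\text{address}&\text{pair read}&\text{check}\\\hline
1&13&&\text{cells 5, 6 of frame }t-1&7+6\\
2&&b&(17,\ 8)&(\kappa+2)+13-(15+\kappa-b)\\
3&&\kappa&(8,\ 16)&(\kappa+4)+13-17\\
4&16&&\text{cells 5, 6 of frame }t-1&8+8\\
5&&\kappa+2&(16,\ 1)&(\kappa+2)+16-16\\
6&&\kappa+4&(6,\ 24)&(\kappa+4)+16-16\\
7&7&&\text{cells 1, 2 of frame }t&6+1\\
8&37&&\text{cells 4, 5 of frame }t-2&13+24\\
9&&b-9&(41+\kappa-b,\ 16)&b+7-16\\
10&&b-2&(16,\ 32+2\delta^--2\delta)&(\kappa+2)+37-(41+\kappa-b)\\
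11&32&&\text{cells 12, 13 of frame }t-2&16+16\\
12&&3+2\delta&(32-16\delta,\ 6)&(3+2\delta^-)+32-(32+2\delta^--2\delta)\\
13&&\kappa+7+16x_t&(7,\ 37+2z)&(\kappa+7+16x_{t-2})+32-(32-16\delta)\\
14&13&&\text{cells 2, 3 of frame }t&7+6\\
15&&b-24-2z&(17+\kappa-b',\ 6)&b+13-(37+2z)\\
16&&b'-4&(7,\ 15+\kappa-b')&\kappa+13-(17+\kappa-b')
\end{array}
\]}

\emph{The initial values.} For every row with an address, except row 13, and
for every choice of state and of $z$, store the listed pair at that address.
The addresses used are among
\[
1,\ 3,\ 5;\qquad
b_\sigma-26,\ b_\sigma-24,\ b_\sigma-9,\ b_\sigma-4,\ b_\sigma-2,\ b_\sigma;
\qquad \kappa,\ \kappa+2,\ \kappa+4 .
\]
Any two differ by at least $2$, each determines its pair, and all entries are
positive. We make one exception: for the halting state $h$, store
$(17+\kappa,8)$ at $b_h$. Store $(7,39)$ at $\kappa+7$, fill the unused
positions up to $\kappa+16$ with $1$, and append frames $1$ and $2$.

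\emph{Verification.} Cell 13 also reads the pair listed for it. If $x_t=0$ it
reads the stored pair $(7,39)$. Otherwise it reads cells 7 and 8 of frame
$x_t\le t$, which hold $(7,37)$. Now use induction on the position, for $t\ge3$
and as long as the machine has not halted. For a cell specified by its value,
the last column shows the sum $u(n-1)+v(n-2)$. For a cell specified by its
address, it shows $\alpha'+r-s$. In every row the result is the specified one.
(Cells 1 and 2 use the end of the previous frame, whose $b'$ is the present
$b$.) So if the machine never halts, the sequence is infinite.

If $\sigma_t=h$ for the first time, cells 1 and 2 of frame $t$ are still as
listed. Cell 3 gets the address $(\kappa+4)+13-(17+\kappa)=0$, and cell 4 asks
for $Q(0)$.
\end{proof}

The theorem says nothing about Hofstadter's own initial values $Q(1)=Q(2)=1$.

\section{Conclusion and Generalizations}

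For one-sided McCarthy programs, a finite abstraction of the integers with
linear answers and linear termination functions gives a complete proof method.
Three features of these programs carry the argument.
\begin{enumerate}
\item The innermost argument is a translation, so the answers lie on finitely
many orbits.
\item The last operation adds a constant, so the large answers fill finitely
many rays.
\item Each answer in a chain determines the later ones, which gives the
conservation lemma.
\end{enumerate}
None of them concerns the operations between the calls.

\subsection{Other operations between the calls}

Over the natural numbers these operations may involve multiplication and
division by constants, remainders and case distinctions.

\begin{observation}
Let $1\le a\le N$ and $c\ge0$, and let $L_1,\dots,L_{k-1}:\N\to\N$ be
definable. Let $f$ be given on $[0,N)$ by a table of natural numbers, and for
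$x\ge N$ by
\[
f(x)=f(L_{k-1}(\cdots f(L_1(f(x-a)))\cdots))+c .
\]
Then Theorems~\ref{thm:single}, \ref{thm:structure} and \ref{thm:decide} hold
for this program, with $\N$ in place of $\Z$.
\end{observation}

\begin{proof}
Put $F_i=f\circ L_i$. Property \eqref{eq:large} and Lemma~\ref{lem:orbits} are
immediate over $\N$. Apart from these, the form of $F_i$ was used only to
obtain \eqref{eq:link}. Choose a modulus $a'$ such that, on each residue class
modulo $a'$, every $L_i$ is eventually linear and eventually constant modulo
$a$. Use residues modulo $a'$ in links and states. For large points $x$ of a
link, $F_i(x)=z_i(v)$ determines $v$ and hence $x$, so the slope $\lambda$ of
$L_i$ on the link is positive. Then \eqref{eq:link} holds with $a/\lambda$ in
place of $a$ and with a rational $\beta$. Make the same replacement in the
offset and in \eqref{eq:lag}. The offsets are bounded as before and have
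bounded denominators, so they take finitely many values. Finally, take
$\Lambda$ large enough that in \eqref{eq:lag} one lag is at most $\Lambda$
whenever the other is $0$. The remaining arguments are unchanged.
\end{proof}

\subsection{Open questions}

Our algorithm is a search, and we have proved no bound on its running time or
on the size of the smallest certificate. The conservation lemma also depends on
each call having one answer. We do not know whether finiteness of the LD-trees
of all integer queries remains decidable when the table may offer several
answers for the same argument.

\end{document}
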